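\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Generalization of Representations:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reinforcement learning, a state representation lets an agent predict
values at states it has never visited. \citet{lelan2022} bound the error of
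these predictions in terms of the effective dimension of the representation.
Their proof, like the regression analysis on which it is modelled, rests on a
matrix concentration inequality, and through it on trace inequalities for the
matrix exponential. We give a short proof of their theorem from first
principles, with the same sample size, confidence level and constants. The
main step passes the data through a chain of linear learners, each imitating
the one before it. One quadratic inequality, used twice, then bounds the
smallest eigenvalue of the empirical covariance matrix.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

A basic task in reinforcement learning is to estimate a value function from
the returns observed at a few states. With a fixed $k$-dimensional state
representation, this is a least-squares problem in which the design is random
and the linear model may be wrong. The main theorem of \citet{lelan2022}
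bounds its excess risk with high probability once the number of samples is of
order $\deff\log k$, where $\deff$ is the \emph{effective dimension} of the
representation.

Their proof follows \citet{hsu2014}, and the two are the closest earlier
arguments to ours. Both invoke a matrix concentration inequality, a vector
Bernstein inequality and a tail bound for quadratic forms. The difficulty
lies in the first of these, which shows that so small a sample sees every
direction of feature space. Its standard proofs go through the
Golden--Thompson inequality \citep{ahlswede2002,oliveira2010} or Lieb's
concavity theorem \citep{tropp2012}.

Several works avoid these tools, but do not by themselves give the theorem.
\citet{mourtada2022} analyze ridge regression by exchangeability, in
expectation and for a well-specified model. \citet{tropp2016} bounds the
expected norm of a random matrix by symmetrization and a matrix Khintchine
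inequality, after which a tail bound takes a further concentration argument.
The lower tail bound of \citet{oliveira2016} needs a number of samples of
order $k$ times a fourth-moment constant, which here can be as large as
$\deff$.

Our contribution is a proof in which this difficulty reduces to expanding a
square and applying Markov's inequality to a second moment
(Lemma~\ref{lem:chain}). It uses no matrix exponential, trace inequality,
symmetrization or covering argument. The other two estimates are classical,
and the forms we need take a few lines each, so we prove them as well. We
state the theorem and explain the idea in Section~\ref{sec:risk}.
Appendix~\ref{app:proofs} contains the whole proof and relies on no cited
result.

\section{BACKGROUND}
\label{sec:background}

The states are $1,\dots,S$. A representation assigns to each state $s$ a
vector $\phi(s)\in\R^k$. These vectors are the rows of a matrix
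$\Phi\in\R^{S\times k}$ of rank $k$, and weights $w\in\R^k$ give the
prediction $V_{\phi,w}=\Phi w$. We write $P_\Phi$ for the orthogonal
projection onto the range of $\Phi$, and $P_\Phi^\perp=I-P_\Phi$. The
Euclidean, supremum and Frobenius norms are $\norm{\cdot}$,
$\norm{\cdot}_\infty$ and $\norm{\cdot}_F$, and
$\norm{f}_{S,2}^2=\frac1S\sum_s f(s)^2$. The symbol $\preccurlyeq$ denotes
the semidefinite order.

\subsection{Least-Squares Value Estimation}

Let $V\in\R^S$ be the target, for instance the value function of a policy.
We draw states $s_1,\dots,s_n$ independently and uniformly, and observe
$y_i=V(s_i)+\eta_i$. Given the states, the $\eta_i$ are independent and
satisfy
\begin{equation}
\label{eq:noise}
  \E\bigl[e^{\lambda\eta_i}\mid s_1,\dots,s_n\bigr]
  \le e^{\sigma^2\lambda^2/2}\qquad\text{for all }\lambda\in\R .
\end{equation}
This covers the i.i.d.\ centered $\sigma$-sub-Gaussian noise of
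\citet{lelan2022}, and also lets the law of the noise depend on the state.
The estimator $\hat w$ minimizes $\sum_i(\phi(s_i)^\T w-y_i)^2$. Its
\emph{excess risk}, the amount by which its mean squared prediction error
exceeds that of $V$, is
\[
  \cE(V_{\phi,\hat w})=\norm{\Phi\hat w-V}_{S,2}^2 .
\]

\subsection{The Least-Mean-Squares Rule}

Suppose that a learner with weights $v$ sees an input $x$, labelled by a
teacher with weights $v'$. The least-mean-squares rule with step size $1/d$
is the update
\[
  v\;\leftarrow\;v+\tfrac1d\,xx^\T(v'-v).
\]
We borrow two ideas from its analysis. One is the one-step energy inequality
behind its worst-case guarantees \citep{cesabianchi1993,hassibi1996};
similar estimates for products of projections underlie the quantum union
bound \citep{sen2011,gao2015}. The other is the geometric decay of the mean
squared error on random inputs, as in the randomized Kaczmarz method
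\citep{strohmer2009}. As in the golfing scheme of \citet{gross2011}, our
iteration serves only to build a certificate and plays no part in the
estimator. What is new, to our knowledge, is the use of a chain of such
learners to obtain an eigenvalue bound of Chernoff strength.

\section{BOUNDING THE EXCESS RISK}
\label{sec:risk}

The bound is governed by the following quantity.

\begin{definition}[Effective dimension; \citealp{lelan2022}]
For a feature matrix $\Phi$, set
$\deff(\Phi)=S\max_s\norm{P_\Phi e_s}^2$, where $e_1,\dots,e_S$ are the
coordinate vectors of $\R^S$.
\end{definition}

\begin{theorem}[Excess risk; \citealp{lelan2022}, Theorem 1]
\label{thm:main}
Let $0<\delta<1$, $c=\log(3/\delta)$ and
$n\ge 8\deff(\Phi)\log(6k/\delta)$. Then, outside an event of probability at
most $\delta$,
\begin{align*}
  \cE(V_{\phi,\hat w})\le{}&\norm{P_\Phi^\perp V}_{S,2}^2
  +384c\,\frac{\deff(\Phi)}{n}\norm{P_\Phi^\perp V}_{S,2}^2\\
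  &+48\sigma^2\,\frac{2k+3c}{n}
  +\frac{64}{3}\,\frac{\deff(\Phi)}{n^2}\norm{P_\Phi^\perp V}_\infty^2\,c^2 .
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proofs}, which also treats non-uniform sampling and
obtains the smaller noise term $32\sigma^2(k+4c)/n$.
\end{proof}

The idea is as follows. After a change of basis, the sampled features $x_i$
satisfy $\E[x_ix_i^\T]=I$ and $\norm{x_i}^2\le d=\deff(\Phi)$. We must show
that $A=\sum_ix_ix_i^\T$ has $u^\T Au\ge n/4$ for all unit vectors $u$ at
once. Line up $m\approx n/(2d)$ learners, all starting from zero. The first
is taught by $u$, and each of the others by its predecessor.

The squared norm that a learner gains from its teacher is offset by a
matching loss in the teacher's own update. Hence the final squared norms add
up to at most what $u$ supplied, which is $u^\T Au/d$. On the other hand,
information moves down the chain by about one learner every $d$ samples, so
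all $m$ learners end close to $u$. Together these facts force $u^\T Au$ to be
at least of order $md$, that is, of order $n$. The learners' errors are
linear in $u$, so it is enough to control them on $k$ basis vectors. This is
the source of the $\log k$ in the sample size.

\subsection{Illustrative Examples}

For the tabular representation $\Phi=I_S$ we have $d=S$, and a visit to state
$s$ shifts coordinate $s$ one place down the chain. If $s$ is visited $N_s$
times, learner $j$ ends up holding $u(s)$ in that coordinate when $N_s\ge j$,
and zero otherwise. The bound on the squared norms reads
\[
  \sum_s u(s)^2\min\{N_s,m\}\le\sum_s u(s)^2N_s ,
\]
and every learner equals $u$ once every state has been visited $m$ times. The
chain thus extends visit counts to features that are not orthogonal.

The same example shows why one learner is not enough. With $m=1$ we only
record whether each state has been seen, which certifies
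$A\succcurlyeq dI$ however large $n$ is. Each further learner certifies
another $dI$ from the same data.

\section{CONCLUSION}

We have proved the generalization bound of \citet{lelan2022}, with its stated
constants, using only inner products and scalar probability. Our eigenvalue
lemma is one-sided and has weaker constants than the matrix Chernoff
inequality. Neither limitation costs anything in the theorem, and in
particular the upper bound on the empirical covariance in the original proof
is not needed. It would be interesting to know whether the chain also
simplifies the analysis when the states come from a single trajectory.

\appendix

\section{PROOFS FOR SECTION \ref{sec:risk}}
\label{app:proofs}

Uniform sampling plays no role in the argument, so we draw $s_1,\dots,s_n$
independently from a distribution $\nu$ and specialize at the end. The noise
still satisfies \eqref{eq:noise}.

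\begin{assumption}
\label{ass:support}
Every state has positive probability under $\nu$.
\end{assumption}

Write $\norm{f}_{\nu,2}^2=\sum_s\nu(s)f(s)^2$, and measure the excess risk by
$\cE(V_{\phi,w})=\norm{\Phi w-V}_{\nu,2}^2$. Let $w^*$ be its minimizer, and
set
\[
  b=V-\Phi w^*,\qquad
  \Xi=\sum_s\nu(s)\phi(s)\phi(s)^\T,\qquad
  d=\max_s\phi(s)^\T\Xi^{-1}\phi(s).
\]

\begin{theorem}
\label{thm:general}
Let Assumption~\ref{ass:support} hold, and let $0<\delta<1$,
$c=\log(3/\delta)$ and $n\ge8d\log(6k/\delta)$. Then, outside an event of
probability at most $\delta$, the estimator $\hat w$ is unique and
\[
  \cE(V_{\phi,\hat w})\le\norm{b}_{\nu,2}^2
  +384c\,\frac dn\norm{b}_{\nu,2}^2
  +32\sigma^2\,\frac{k+4c}{n}
  +\frac{64}{3}\,\frac{d}{n^2}\norm{b}_\infty^2\,c^2 .
\]
\end{theorem}

\begin{proof}
We split the error as in \citet{hsu2014} and apply the three lemmas proved
below. The vectors $x_i=\Xi^{-1/2}\phi(s_i)$ satisfy $\E[x_ix_i^\T]=I$ and
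$\norm{x_i}^2\le d$, and the optimality of $w^*$ gives $\E[b(s_i)x_i]=0$.

Let $A=\sum_ix_ix_i^\T$ and let $\cG$ be the event $A\succcurlyeq\frac n4I$.
Since $n\ge8d\log6>12d$, we have $n/3-d\ge n/4$, so Lemma~\ref{lem:chain}
gives $\Pr(\cG^c)\le4ke^{-n/(8d)}\le2\delta/3$. On $\cG$, the normal
equations have the unique solution
\[
  \Xi^{1/2}(\hat w-w^*)=A^{-1}z+\zeta,\qquad\text{where}\quad
  z=\sum_ib(s_i)x_i,\quad\zeta=A^{-1}\sum_i\eta_ix_i .
\]
Pythagoras' theorem and the inequality
$\norm{f+g}^2\le\frac43\norm f^2+4\norm g^2$ then give
\begin{equation}
\label{eq:split}
  \cE(V_{\phi,\hat w})-\norm b_{\nu,2}^2=\norm{A^{-1}z+\zeta}^2
  \le\frac{64}{3n^2}\norm z^2+4\norm\zeta^2 .
\end{equation}
By Lemma~\ref{lem:bias} with $q_i=b(s_i)x_i$, except with probability
$2e^{-2c}$,
\[
  \norm z^2\le18c\,nd\norm b_{\nu,2}^2+c^2d\norm b_\infty^2 .
\]
Next, condition on any states for which $\cG$ holds. For $u\in\R^k$ we have
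$\ip u\zeta=\sum_i\ip{A^{-1}u}{x_i}\eta_i$, and the squares of the
coefficients add up to $u^\T A^{-1}u\le4\norm u^2/n$. By \eqref{eq:noise},
Lemma~\ref{lem:noise} applies with $\kappa^2=4\sigma^2/n$. So, except with
conditional probability $e^{-2c}$,
\[
  \norm\zeta^2\le8\sigma^2(k+4c)/n .
\]
Substituting both bounds into \eqref{eq:split} gives the stated inequality.
The probability of failure is at most
$2\delta/3+3e^{-2c}=2\delta/3+\delta^2/3\le\delta$.
\end{proof}

\begin{lemma}[Chain of learners]
\label{lem:chain}
Let $x_1,\dots,x_n\in\R^k$ be independent, with $\E[x_tx_t^\T]=I$ and
$\norm{x_t}^2\le d$. Then $A=\sum_tx_tx_t^\T$ satisfies
$A\succcurlyeq(n/3-d)I$ with probability at least $1-4ke^{-n/(8d)}$.
\end{lemma}

\begin{proof}
Note that $d\ge\E\norm{x_t}^2=k\ge1$. The matrices $P_t=x_tx_t^\T/d$ satisfy
$\E P_t=I/d$ and $\norm{P_th}^2\le h^\T P_th$ for every $h$. Expanding the
square and taking $h=v'-v$ gives, for all $v,v'\in\R^k$,
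\begin{equation}
\label{eq:energy}
  \norm{v+P_t(v'-v)}^2\le\norm v^2-v^\T P_tv+(v')^\T P_tv' .
\end{equation}
Let $m=\lceil n/(2d)\rceil$. Given $u\in\R^k$, put $v_{0,t}=u$ for all $t$.
For $1\le j\le m$, define
\begin{equation}
\label{eq:chain}
  v_{j,0}=0,\qquad
  v_{j,t}=v_{j,t-1}+P_t\,(v_{j-1,t-1}-v_{j,t-1})\quad(1\le t\le n).
\end{equation}

\emph{The norms of the learners bound $A$ from below.} Apply
\eqref{eq:energy} to \eqref{eq:chain} and sum over $j$. The terms containing
$P_t$ telescope, so $\sum_{j=1}^m\norm{v_{j,t}}^2$ grows by at most
$u^\T P_tu$ at step $t$. Therefore, for every sample and every $u$,
\begin{equation}
\label{eq:certificate}
  \sum_{j=1}^m\norm{v_{j,n}}^2\le\frac{u^\T Au}{d}.
\end{equation}

\emph{The learners end close to $u$.} The errors $r_{j,t}=u-v_{j,t}$ obey the
same recursion, with $r_{0,t}=0$ and with $r_{j,0}=u$ for $j\ge1$. For fixed
$u$, the errors at time $t-1$ are independent of $P_t$. Taking expectations
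in \eqref{eq:energy} thus gives
\[
  \E\norm{r_{j,t}}^2\le\Bigl(1-\frac1d\Bigr)\E\norm{r_{j,t-1}}^2
  +\frac1d\,\E\norm{r_{j-1,t-1}}^2 ,
\]
and by induction on $t$,
$\E\norm{r_{j,t}}^2\le2^{j-1}(1-\frac1{2d})^t\norm u^2$. The recursion is
linear, so $r_{j,n}=R_ju$ for a random matrix $R_j$ that does not depend on
$u$. Let $F=\sum_{j=1}^m\norm{R_j}_F^2$. Summing over $j$ and over the $k$
coordinate vectors $u$, and using $\log2<3/4$, we get
\[
  \E F\le k\,2^me^{-n/(2d)}\le2k\,(2/e)^{n/(2d)}\le2k\,e^{-n/(8d)} .
\]

By Markov's inequality, $F\le1/2$ with probability at least
$1-4ke^{-n/(8d)}$. On this event, take any unit vector $u$. Since
$u=v_{j,n}+R_ju$, we have $1\le\frac32\norm{v_{j,n}}^2+3\norm{R_j}_F^2$.
Summing over $j$ and using \eqref{eq:certificate} yields
\[
  \frac n{2d}\le m\le\frac{3}{2d}\,u^\T Au+\frac32 ,
\]
that is, $u^\T Au\ge n/3-d$.
\end{proof}

The last two lemmas and their methods of proof are known. The first is a form
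of the inequality of \citet{pinelis1986}. The second uses Gaussian averaging,
as in \citet{hsu2012}.

\begin{lemma}
\label{lem:bias}
Let $z=q_1+\dots+q_n$ be a sum of independent centered vectors with
$\norm{q_i}\le B$ and $\sum_i\E\norm{q_i}^2\le Q$. Then, for every $c>0$,
\[
  \Pr\bigl(\norm z^2>18cQ+c^2B^2\bigr)\le2e^{-2c}.
\]
\end{lemma}

\begin{proof}
We may assume $B>0$. Expand $\norm z^{2p}$ as the sum of the products
$\ip{q_{i_1}}{q_{i_2}}\cdots\ip{q_{i_{2p-1}}}{q_{i_{2p}}}$. A product in which
some index occurs exactly once has mean zero. Bounding the others by
Cauchy--Schwarz and grouping them by the multiplicities $\ell_i$ of the
indices gives
\[
  \frac{\E\norm z^{2p}}{(2p)!}\le
  \sum_{\substack{\ell_1+\dots+\ell_n=2p\\ \text{no }\ell_i=1}}\;
  \prod_{i=1}^n\frac{\E\norm{q_i}^{\ell_i}}{\ell_i!}.
\]
Let $\tau=(2Q/c+B^2/9)^{1/2}$, so that $\norm{q_i}\le3\tau$. Divide by
$\tau^{2p}$ and sum over $p\ge0$. As
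$\sum_{\ell\ge2}3^{\ell-2}/\ell!=(e^3-4)/9<2$, we obtain
\[
  \E\cosh\frac{\norm z}\tau
  \le\prod_i\Bigl(1+\sum_{\ell\ge2}\frac{\E\norm{q_i}^\ell}{\tau^\ell\,\ell!}\Bigr)
  \le\prod_i\Bigl(1+\frac{2\,\E\norm{q_i}^2}{\tau^2}\Bigr)
  \le e^{2Q/\tau^2}\le e^c .
\]
Hence $\Pr(\norm z>3c\tau)\le e^c/\cosh(3c)\le2e^{-2c}$, and
$(3c\tau)^2=18cQ+c^2B^2$.
\end{proof}

\begin{lemma}
\label{lem:noise}
Let $\kappa\ge0$, and let the random vector $\zeta\in\R^k$ satisfy
$\E e^{\ip u\zeta}\le e^{\kappa^2\norm u^2/2}$ for all $u\in\R^k$. Then, for
every $c>0$,
\[
  \Pr\bigl(\norm\zeta^2>2\kappa^2(k+4c)\bigr)\le e^{-2c}.
\]
\end{lemma}

\begin{proof}
The case $\kappa=0$ follows by letting $\kappa\downarrow0$, so we may rescale
to $\kappa=1$. If $g$ is a standard Gaussian vector independent of $\zeta$,
then
\[
  \E e^{\norm\zeta^2/4}=\E e^{\ip g\zeta/\sqrt2}
  \le\E e^{\norm g^2/4}=2^{k/2}\le e^{k/2}.
\]
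Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For uniform $\nu$ we have $b=P_\Phi^\perp V$ and $\Xi=\Phi^\T\Phi/S$. Hence
$\phi(s)^\T\Xi^{-1}\phi(s)=S\,e_s^\T P_\Phi e_s=S\norm{P_\Phi e_s}^2$, and so
$d=\deff(\Phi)$. Apply Theorem~\ref{thm:general}, and note that
$32(k+4c)\le48(2k+3c)$.
\end{proof}

\paragraph{Non-uniform sampling.}
Let $\underline\nu=\min_s\nu(s)$. Since
$\Xi\succcurlyeq\underline\nu\,\Phi^\T\Phi$, we have
$d\le\deff(\Phi)/(\underline\nu S)$. Theorem~\ref{thm:general} therefore also
gives the bound in Theorem~2 of \citet{lelan2022}, under the condition
$n\ge8\deff(\Phi)\log(6k/\delta)/(\underline\nu S)$ that their proof uses.
Their statement omits the factor $1/(\underline\nu S)$ from this condition,
but some dependence on $\nu$ is necessary. For $\Phi=I_2$, $V=(0,1)$ and
$\sigma=0$ the bound is zero, whereas the minimum-norm estimator has positive
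excess risk whenever state $2$ is not sampled. For fixed $n$, the probability
of this tends to one as $\nu(2)\to0$.

\end{document}
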